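# A Cube-Root Law for Resilient Distributed Optimization with Trusted Agents

Claude

*Autonomous unpublished manuscript*

***Abstract*—Trusted agents that form a connected dominating set allow a network to optimize despite arbitrarily many Byzantine agents. Since the trusted agents could also work alone, it is natural to ask what the others contribute. We answer this question for $L$-smooth convex costs on a domain of radius $R$, in a known synchronous network with one gradient query per agent per round and unrestricted message size. Let $\Delta$ be the depth of the trusted backbone, $D$ the unknown radius of the non-adversarial subnetwork, $n$ the number of agents, and $Q=LR^2/\varepsilon$. We give a deterministic algorithm, without cryptography, that minimizes the trusted agents' average cost to accuracy $\varepsilon$ in $O(D\sqrt Q+\Delta\min\{\sqrt Q,(QD\ln n)^{1/3}\})$ rounds under every attack. The backbone alone needs $\Omega(\Delta\sqrt Q)$ rounds in the worst case. For deterministic algorithms, we prove a lower bound that matches up to a factor $O(\ln^{1/3}(\Delta Q))$ when the dimension and $n$ are polynomially large in $\Delta Q$. If gradients are bounded, the untrusted agents' costs can be included at the same speed, with a bias proportional to the unknown number of attackers.**

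***Index Terms*—Distributed Optimization, Adversarial Attacks, Trusted Agents, Acceleration, Lower Bounds**

## I. Introduction

A single Byzantine agent can take control of a standard distributed optimization algorithm. The classical defenses discard extreme values, and they need a bound on the number of attackers that is tied to the network connectivity [2]–[4]. Following work on consensus [5], Zhao, He and Wang [1] removed this bound by protecting a connected dominating set (CDS) of agents. Their algorithm, RDO-T, uses an untrusted scalar state only when it lies between the states of the receiver and its trusted neighbors.

Remark 4 of [1] compares RDO-T with an obvious alternative, in which the trusted agents optimize alone and everyone else follows them. It suggests that listening to untrusted agents can speed up convergence and improve the solution, and simulations support both suggestions. However, the analysis is asymptotic, and its limit set is defined by the trusted costs only. Whether untrusted agents help *under attack*, and by how much, is left unanswered.

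To our knowledge, later work does not answer this either. Without attacks, the optimal complexity is the network diameter times the iteration count of Nesterov's method [6]. Running that method on the backbone gives the baseline $O(\Delta\sqrt Q)$. The accelerated Byzantine-robust methods of [7], [8] assume a server adjacent to every agent and a limited fraction of attackers. The method of [9] needs side observations of trustworthiness. Occasional trusted gradients are used in [10] to eliminate biased stochastic oracles, in a setting without a network. Dispute control [11] bounds the number of disruptions by the number of adversarial links, which is arbitrarily large here.

The contributions of this paper are as follows.

1. We design RDO-A, a resilient algorithm with audited relays. For smooth convex costs it performs $O(\sqrt Q)$ iterations at the speed of the non-adversarial subnetwork. It traverses the backbone only $O((QD\ln n)^{1/3})$ times, so the number of attackers enters only through $\ln n$.
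2. We prove that the cube root is necessary for deterministic algorithms in large networks and high dimension.
3. We show that, for bounded gradients, RDO-A can also use the untrusted costs. It is then exact without attacks. When attackers are not a majority, its bias is within a factor two of the best possible for any algorithm with that property.

Several ingredients are known. The audit is dispute control [11]. Counting surviving routes follows the halving method and its version for paths [12], [13]. The voting rule adapts [14], and the filter uses convex interpolation [15]. The two-level acceleration and its adaptive step follow [16]–[19]. The hard function is a split Nesterov chain [6], [20] with the dead zones of [21]. The new points are that spoiling $N$ accelerated steps forces the attacker to give up a fraction of order $N^{-2}$ of the surviving routes, and that this price is sharp.

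Section II formulates the problem. Section III gives the algorithm and both bounds. Section IV contains an example, Section V discusses limitations, and Section VI concludes. Proofs are in the Appendix.

## II. Preliminaries and Problem Formulation

### A. Network Model

The network is an undirected graph $G=(V,E)$ with $n\ge3$ agents and maximum degree $d_M$. As in [1], $V$ is partitioned into trusted agents $V_t$, normal agents $V_n$ and adversarial agents $V_a$. Trusted and normal agents are called *honest*. Let $n_0=|V_t\cup V_n|$ and $n_a=|V_a|$, and let $m_a$ be the number of edges with an adversarial endpoint. The agents know $G$, $V_t$ and a root $o\in V_t$. They know neither $V_a$ nor its size.

**Assumption 1:** $V_t$ is a CDS. That is, it induces a connected subgraph, and every other agent has a trusted neighbor.

**Definition 1:** The *backbone* is a spanning tree of least depth, rooted at $o$, in which all untrusted agents are leaves. Its depth is $\Delta$. The *honest radius* $D$ is the least positive integer such that every honest agent is joined to $o$ by a path of at most $D$ edges through honest agents.

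Thus $D\le\Delta$, and the root can exchange unaltered messages with every agent in $\Delta$ rounds. The value of $D$ is unknown.

Time is synchronous. In each round, an agent may query the value and gradient of its own cost at one feasible point, and then send a message to each neighbor. Message size and other local computation are unrestricted, and arithmetic is exact.

### B. Distributed Optimization under Adversarial Attacks

Let $X\subset\mathbb R^d$ be compact and convex, and let it lie within distance $R$ of a given $x_0\in X$. Let $\mathcal F(L,M)$ be the class of differentiable convex functions on $\mathbb R^d$ whose gradients are $L$-Lipschitz and have norm at most $M$. We allow $M=\infty$. Each honest agent has a cost $f_i\in\mathcal F(L,M)$, where $L$ and $M$ are known. For prescribed weights $w_i\ge0$ with sum one, the problem is

$$\min_{x\in X}\ \sum_{i\in V}w_if_i(x).\tag{1}$$

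We also evaluate the solution by the honest average, which is the ideal objective in [1]:

$$f_H(x)=\frac1{n_0}\sum_{i\in V_t\cup V_n}f_i(x).\tag{2}$$

*Attack model:* Adversarial agents know the algorithm, all costs and all states. They collude, and may send arbitrary and different messages to different neighbors.

### C. Problem of Interest

An attacker can always follow the algorithm with a false cost. We therefore aim to minimize $\tilde f=\sum_iw_i\tilde f_i$, where every $\tilde f_i$ belongs to $\mathcal F(L,M)$ and $\tilde f_i=f_i$ for honest $i$. If the weights are supported on $V_t$, this is exactly problem (1). We ask how many rounds are needed to reach accuracy $\varepsilon$, in terms of $D$, $\Delta$, $n$ and

$$Q=LR^2/\varepsilon\ge1.$$

## III. Main Results

### A. Algorithm Design

RDO-A runs in stages. Each stage takes $N$ accelerated steps over short untrusted routes, and then checks the result once over the backbone.

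*1) Consistency filter:* A list of triples $(x_j,v_j,g_j)$ is *$(L,M)$-admissible* if, for all $j,k$,

$$\|g_j\|\le M,\qquad v_k\ge v_j+\langle g_j,x_k-x_j\rangle+\frac{\|g_k-g_j\|^2}{2L}.\tag{3}$$

**Lemma 1** (cf. [15]): A finite or countable list is $(L,M)$-admissible if and only if some $F\in\mathcal F(L,M)$ satisfies $F(x_j)=v_j$ and $\nabla F(x_j)=g_j$ for all $j$.

Appendix A gives an explicit $F$ for a finite list, which we call its *interpolant*. The empty list has interpolant zero.

For each agent $i$, the root keeps a *record* of the query answers that $i$ reports over the backbone. If an answer is missing or would make the record inadmissible, it is discarded and $i$ is *exposed*. Once an agent is exposed, for any reason, its record is frozen. The root then evaluates the interpolant of that record in place of the agent's cost.

For exposed $i$, let $\tilde f_i$ be this interpolant. For an attacker that is never exposed, let $\tilde f_i$ be any function given by Lemma 1 for its entire record. For honest $i$, let $\tilde f_i=f_i$. Every evaluation over the backbone is then an exact evaluation of one function $\tilde f$, which may depend on the execution.

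*2) Accelerated step:* A state is a triple $(A,x,z)$ with $A\ge0$ and $x,z\in X$. Given $\lambda>0$, define $a>0$ and $y\in X$ by

$$\lambda a^2=A+a,\qquad y=\frac{Ax+az}{A+a}.\tag{4}$$

Given also an affine function $\ell$ and a point $x^+\in X$, the next state is $(A^+,x^+,z^+)$, where

$$A^+=A+a,\qquad z^+=\arg\min_{u\in X}\Big\{a\ell(u)+\tfrac12\|u-z\|^2\Big\}.\tag{5}$$

The step is *valid* for a function $\phi$ if $\ell\le\phi$ on $X$ and

$$\phi(x^+)\le\min_{u\in X}\Big\{\ell(u)+\tfrac\lambda2\|u-y\|^2\Big\}.\tag{6}$$

*3) Routes:* The root maintains a *live graph* $G'\subseteq G$ on the unexposed agents, and an integer $h$ that bounds all distances from $o$ in $G'$. Let $Z_k(i)$ count the walks of $k$ steps from $i$ to $o$ in $G'$, where a step may stay in place.

The *random route* is a Markov chain on *cells* $(i,k)$. It starts at $(i,h)$ with probability $w_i$ for each $i$ in $G'$, and is empty with the remaining probability. If $j$ equals or neighbors $i$ in $G'$, the route follows the *arc* from $c=(i,k)$ to $c'=(j,k-1)$ with probability

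$$P(c,c')=Z_{k-1}(j)/Z_k(i).$$

Given its start $i$, the route is uniform over the $Z_h(i)$ walks, and it ends at $(o,0)$. Let $\pi(c)$ and $\pi(e)$ be the probabilities that it uses cell $c$ and arc $e$. Only cells and arcs with $\pi>0$ are used below. Agent $i$ operates the cells $(i,\cdot)$. The chain only supplies weights, and nothing is sampled.

*4) Fast query:* Each stage has an anchor $y$. Put

$$r_i(u)=\tilde f_i(u)-\tilde f_i(y)-\langle\nabla\tilde f_i(y),u-y\rangle .$$

A fast query at $u\in X$ consists of two passes and takes $O(h)$ rounds. Missing or malformed messages are replaced by fixed defaults.

*Outward pass.* Cell $(o,0)$ holds the point $u$ with confidence 1. In order of increasing level $k$, each cell $c$ receives a pair $(u_{c'},\theta_{c'})\in X\times[0,1]$ from every $c'$ to which it has an arc. It gives a point $v$ the score

$$\mathrm{sc}_c(v)=\sum_{c'}P(c,c')\,\theta_{c'}\big(2\cdot\mathbf 1\{u_{c'}=v\}-1\big).$$

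It adopts a received point $u_c$ of largest score, using a fixed rule for ties, and sets $\theta_c=\max\{\mathrm{sc}_c(u_c),0\}$.

*Inward pass.* A cell $c=(i,h)$ outputs $w_i(r_i(u_c),\nabla r_i(u_c))$. Every cell $c$ sends $P(c,c')$ times its output along each arc $e=(c,c')$.

The receiver keeps one list per arc, reset to $\{(y,0,0)\}$ at the start of each stage. On receiving $(v,g)$, it appends $(u_{c'},v,g)$ if the list stays $(\pi(e)L,\infty)$-admissible. Otherwise it first replaces $(v,g)$ by the value and gradient of the list's interpolant at $u_{c'}$. Its output is the sum of the pairs it has just appended.

Finally, the root adds to the output of $(o,0)$ the value and gradient at $u$ of the known function

$$\tilde f(y)+\langle\nabla\tilde f(y),\cdot-y\rangle+\sum_{i\notin G'}w_ir_i .$$

It treats the sum as the value and gradient at $u$ of a function $\hat f$.

*5) Audit:* Each agent of $G'$ sends the root a log of its messages and query answers from the fast queries of the stage. The root then

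- (a) submits the logged query answers to the records;
- (b) exposes each agent whose log is not a correct execution of the rules above;
- (c) removes each edge whose endpoints' logs disagree about a message on it;
- (d) exposes each agent whose edge to its backbone parent is removed.

An honest agent is never exposed, and an edge between honest agents is never removed.

**Algorithm 1 (RDO-A)**

*Initialization:* Set $(A,x,z)=(0,x_0,x_0)$, $N=1$ and $G'=G$. Let $h$ be the least power of two that bounds the distances from $o$.

*Loop (one stage of length $N$):*

1. Set $\lambda=12L/N^2$ and compute $a,y$ from (4). Over the backbone, announce $(x,y,N,G',h)$ and collect all values and gradients at $y$. Agents adopt $x$ as their estimate $\Delta$ rounds after the announcement.
2. From the auxiliary state $(0,y,y)$, take $N$ steps (4)–(5) with parameter $2L$ on $\phi=\hat f+\frac{L}{2N^2}\|\cdot-y\|^2$. In step $t$, let $a_t,u_t$ be given by (4). Obtain the tangent $\ell_t$ of $\phi$ at $u_t$ by a fast query, and let the new iterate minimize $\ell_t+L\|\cdot-u_t\|^2$ over $X$. Call the last iterate $x^+$.
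3. Over the backbone, collect all values and gradients at $u_1,\dots,u_N,x^+$ in one batch. Let $\ell$ be the average of the tangents of $\tilde f$ at the $u_t$, with weights proportional to $a_t$.
4. If (6) holds for $\tilde f$, *accept*: update the state by (5) and double $N$. Otherwise *reject*: keep the state, run the audit and halve $N$.
5. Delete removed edges and exposed agents from $G'$. Double $h$ as often as needed to bound the distances from $o$.

### B. Convergence and Optimality of RDO-A

For each stage, let $p$ be the probability that its random route uses an edge or agent deleted in Step 5.

*1) Progress of a valid step:* The following estimate is standard in accelerated methods.

**Lemma 2:** If a step is valid for $\phi$, then $\sqrt{A^+}\ge\sqrt A+1/(2\sqrt\lambda)$, and for all $u\in X$,

$$A^+\phi(x^+)+\tfrac12\|u-z^+\|^2\le A\phi(x)+a\ell(u)+\tfrac12\|u-z\|^2.\tag{7}$$

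*Proof:* See Appendix A. ∎

*2) Effect of an attack:* Let $\mathcal E(\rho)$ be the class of convex functions that have a $\rho L$-Lipschitz gradient and have zero value and zero gradient at $y$. The next lemma shows that arbitrary messages amount to a small change of curvature.

**Lemma 3:** In a rejected stage, all fast answers are exact for one convex function with $L$-Lipschitz gradient, of the form

$$\hat f=\tilde f+E-E',\qquad E,E'\in\mathcal E(2p).$$

*Proof:* See Appendix B. ∎

*3) Price of an attack:* Each rejection costs the attacker routes, and the supply of routes is limited.

**Lemma 4:** A rejected stage has $N\ge2$ and $p>1/(8N^2)$.

**Lemma 5:** Under Assumption 1, $h\le2D$ at all times. Moreover, the sum of $p$ over all stages is at most $B=12D\ln(d_M+1)$.

*Proof:* See Appendices C and D. ∎

*4) Convergence rate:*

**Theorem 1:** Consider the model of Section II under Assumption 1, with any set of attackers and any attack. Under RDO-A, all honest agents hold the same estimate $x$. For every $\varepsilon\in(0,LR^2]$, this estimate satisfies $\tilde f(x)-\min_X\tilde f\le\varepsilon$ at all times after

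$$O\Big(D\sqrt Q+\Delta\ln(2Q)+\Delta\min\Big\{\sqrt Q,\ \big(QD\ln(d_M+1)\big)^{1/3},\ m_a\Big\}\Big)\tag{8}$$

rounds. The implied constant is absolute. The algorithm does not use $D$, $n_a$ or $\varepsilon$.

*Proof:* See Appendix E. ∎

**Remark 1:** The exponent has a simple explanation. With $K$ stages of length $N$, acceleration requires $KN\approx\sqrt Q$. The attacker can spoil a constant fraction of them only if $K/N^2\lesssim B$, that is, only if $K^3\lesssim BQ$.

*5) Optimality evaluation:*

**Corollary 1:** Under the hypotheses of Theorem 1, the following hold after (8) rounds.

i) With uniform weights on $V_t$, the estimate is an $\varepsilon$-minimizer of the trusted average.

ii) With $w_i=1/n$ and $M<\infty$,

$$f_H(x)-\min_Xf_H\le\frac n{n_0}\varepsilon+\frac{2n_a}{n_0}MR.\tag{9}$$

Conversely, let $1\le n_a\le n_0$. Every algorithm that solves (1) exactly for $w_i=1/n$ in the absence of attacks has limiting error at least $n_aMR/n_0$ for $f_H$ on some instance.

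**Corollary 2:** RDO-A has the following variants.

i) Let Assumption 1 hold, and let $\sum_{i\notin V_a}w_if_i$ be $\mu$-strongly convex for a known $\mu>0$. Put $\kappa=L/\mu$. With restarts, the gap in $\tilde f$ falls by a factor $2^k$ within

$$O\Big(kD\sqrt\kappa+k\Delta\ln(2\kappa)+\Delta\big(k^2\kappa D\ln(d_M+1)\big)^{1/3}\Big)$$

rounds.

ii) Assumption 1 can be replaced by the following: one trusted root can exchange unaltered messages with every honest agent within a known number $\Delta$ of rounds, and knows a finite bound $\bar D\ge D$. Theorem 1 then holds with $\bar D$ in place of $D$.

*Proof:* See Appendix F. ∎

Part ii) applies, for example, to a $(2F+1)$-connected network with at most $F$ attackers and a single trusted agent. The slow channel is then a majority vote over disjoint paths [22].

### C. Lower Bound

**Theorem 2:** There is an absolute constant $c_0>0$ with the following property. Let $\Delta\ge D\ge3$ be integers, $Q\ge1024$ and $n\ge(\Delta Q)^4$. There are a dimension $d\le(\Delta Q)^4$ and a network of at most $n$ agents, satisfying Assumption 1 with backbone depth at most $\Delta$, for which the following holds.

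Let $X$ be the ball of radius $R$ about $x_0=0$, and let the weights be uniform on $V_t$. For every deterministic algorithm, there are costs in $\mathcal F(L,\infty)$, a set $V_a$ with honest radius at most $D$, and an attack, such that the root's error exceeds $\varepsilon$ after some round

$$\tau\ge c_0\left(D\sqrt Q+\Delta\min\left\{\sqrt Q,\ \Big(\frac{QD\ln n}{\ln(\Delta Q)}\Big)^{1/3}\right\}\right).\tag{10}$$

*Proof:* See Appendix G. ∎

**Remark 2:** Since $d_M+1\le n$, the two theorems determine the worst-case deterministic round complexity in this parameter range up to a factor $O(\ln^{1/3}(\Delta Q))$.

## IV. An Illustrative Example

Take the network without relays from the last paragraph of Appendix G, with depth of order $\Delta$. It consists of two trusted paths with some leaves. Add any number of untrusted hubs, each adjacent to all trusted agents. Suppose that one unknown hub is normal and all the others are adversarial. Then $D\le2$.

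An algorithm that ignores the hubs needs $\Omega(\Delta\sqrt Q)$ rounds. RDO-A needs $O(\sqrt Q+\Delta(Q\ln n)^{1/3})$ rounds under every attack. If $\Delta\le Q^{1/6}/\ln^{1/3}n$, this is $O(\sqrt Q)$, the order attained by Nesterov's method when the normal hub is known. Thus one unidentified normal agent can save a factor of order $\Delta$.

## V. Discussions

*Message size:* During fast queries, an edge carries at most one vector and one scalar per direction per round. Backbone messages are longer, because they carry batches and logs. Theorem 2 holds for messages of any size, but the complexity with a narrow backbone remains open.

*Secrecy:* Theorem 2 concerns deterministic algorithms and attackers with full information. It does not apply when agents share secret keys, as in authenticated routing [23].

*Other regimes:* If $\Delta=O(D)$, the backbone alone is already optimal in order. We have not determined the complexity in low dimension or in small networks, and the logarithmic gap in Remark 2 remains. RDO-A also needs a root and knowledge of the graph, which RDO-T does not.

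## VI. Conclusion

For smooth convex optimization over a trusted CDS, untrusted agents provably help, even when almost all of them are adversarial. The $\sqrt Q$ accelerated iterations can run at the speed of the honest subnetwork. The number of backbone traversals then grows only as $Q^{1/3}$, and this exponent is optimal for deterministic algorithms in large networks and high dimension.

## Appendix

### A. Proofs of Lemmas 1 and 2

*Lemma 1.* The necessity of (3) is standard [16, Theorem 2.1.5]. For a finite admissible list, define

$$F(x)=\max_\alpha\Big\{\sum_j\alpha_j\Big(v_j+\langle g_j,x-x_j\rangle+\frac{\|g_j\|^2}{2L}\Big)-\frac{\|\bar g\|^2}{2L}\Big\},\qquad\bar g=\sum_j\alpha_jg_j,$$

where $\alpha$ ranges over probability vectors. This is the conjugate of a $(1/L)$-strongly convex function of $\bar g$ with domain $\operatorname{conv}\{g_j\}$. Hence $F\in\mathcal F(L,M)$, and $\nabla F(x)$ is the maximizing $\bar g$.

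For every $k$, we have $\sum_j\alpha_j\|g_j\|^2-\|\bar g\|^2\le\sum_j\alpha_j\|g_j-g_k\|^2$. By (3), the maximand at $x=x_k$ is therefore at most $v_k$. Equality holds when $\alpha_k=1$, so $F(x_k)=v_k$ and $\nabla F(x_k)=g_k$.

For a countable list, the interpolants of its initial segments have $L$-Lipschitz gradients and agree to first order at $x_1$. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly together with its gradients. The limit interpolates the whole list. ∎

*Lemma 2.* Since $a=\sqrt{A^+/\lambda}$, we have $\sqrt{A^+}-\sqrt A\ge a/(2\sqrt{A^+})=1/(2\sqrt\lambda)$. Strong convexity in (5) gives

$$a\ell(u)+\tfrac12\|u-z\|^2\ge a\ell(z^+)+\tfrac12\|z^+-z\|^2+\tfrac12\|u-z^+\|^2.$$

Let $v=(Ax+az^+)/A^+\in X$, so that $v-y=a(z^+-z)/A^+$. By $\ell\le\phi$, (4) and (6),

$$A\phi(x)+a\ell(z^+)+\tfrac12\|z^+-z\|^2\ge A^+\big(\ell(v)+\tfrac\lambda2\|v-y\|^2\big)\ge A^+\phi(x^+).$$

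The two displays give (7). ∎

### B. Proof of Lemma 3

Call an arc *dirty* if its edge, or one of its agents, is deleted at the end of the stage. Otherwise call it *clean*. We argue with the logs of the surviving agents. These logs follow the rules, agree across clean arcs, and use exact answers for $\tilde f_i$. The root's log is what it actually saw.

Let $\zeta(c)$ be the probability that the route continued from $c$ uses a dirty arc. A cell is *good* if $\zeta(c)<1/2$. An arc is *good* if it is clean and both of its cells are good. Cells of deleted agents have $\zeta=1$, and $(o,0)$ is good.

*Step 1: good cells adopt the true query point $u$.* Put $\sigma_c=\theta_c$ if $u_c=u$, and $\sigma_c=-\theta_c$ otherwise. We claim that $\sigma_c\ge\mathrm{sc}_c(u)$ for every cell $c\ne(o,0)$ of a surviving agent.

This is clear if $u_c=u$. Otherwise $\mathrm{sc}_c(u)+\mathrm{sc}_c(u_c)\le0$ by the definition of the score. Also $\mathrm{sc}_c(u)\le\mathrm{sc}_c(u_c)$, even if $u$ was not received, because such a point has the least possible score. Hence $\mathrm{sc}_c(u)\le-|\mathrm{sc}_c(u_c)|\le\sigma_c$.

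A clean arc contributes $P(c,c')\sigma_{c'}$ to $\mathrm{sc}_c(u)$, and a dirty arc contributes at least $-P(c,c')$. Induction on the level gives $\sigma_c\ge1-2\zeta(c)$. For a good cell this is positive, so $u_c=u$.

*Step 2: outputs of good cells.* Let $\gamma_i(c)$ be the probability that the route starts at $i$ and reaches $c$ along good arcs only. We claim that all outputs of a good cell $c$ are values and gradients, at the true points $u_t$, of one function

$$\sum_i\gamma_i(c)r_i+E_c,\qquad E_c\in\mathcal E\Big(\pi(c)-\sum_i\gamma_i(c)\Big).\tag{11}$$

At level $h$ this follows from Step 1, with $E_c=0$. Proceeding downward, consider an arc $e=(c,c')$ into a good cell $c'$. By Step 1, its list is formed at the true points.

- If $e$ is good, it carries $P(c,c')$ times (11). This function lies in $\mathcal E(\pi(e))$, so the filter changes nothing.
- If $e$ is not good, its final list is still admissible and contains $(y,0,0)$. By Lemma 1, the appended pairs come from one function in $\mathcal E(\pi(e))$.

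Summing over the incoming arcs proves (11) for $c'$.

*Step 3: the root.* Put $\gamma_i=\gamma_i((o,0))$ and $\rho=\sum_{i\in G'}(w_i-\gamma_i)$. By (11), the fast answers are those of $\hat f=\tilde f+E-E'$, where

$$E=E_{(o,0)},\qquad E'=\sum_{i\in G'}(w_i-\gamma_i)r_i .$$

Both functions lie in $\mathcal E(\rho)$. By construction, $\hat f$ is an affine function plus convex functions whose smoothness constants sum to at most $L$.

Finally, $\rho$ is the probability that the route uses an arc that is not good. Such a route uses a dirty arc or visits a cell with $\zeta\ge1/2$. Stop it at the first such event. By the Markov property, the conditional probability that the whole route contains a dirty arc is at least $1/2$. Hence $\rho\le2p$. ∎

### C. Proof of Lemma 4

Put $\gamma=L/N^2$. Suppose that a rejected stage has $p\le1/(8N^2)$. Then the functions $E,E'$ of Lemma 3 have $(\gamma/4)$-Lipschitz gradients. If instead $N=1$, the only fast query is at $y$, where the root's filters force the exact answer, so we may take $E=E'=0$. In both cases we show that (6) holds for $\tilde f$, which contradicts rejection.

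The function $\phi=\hat f+\frac\gamma2\|\cdot-y\|^2$ is convex with $2L$-Lipschitz gradient, so all inner steps are valid. Lemma 2 gives $A_N:=\sum_ta_t\ge N^2/(8L)$. Summing (7), for all $u\in X$,

$$\phi(x^+)\le\sum_t\frac{a_t}{A_N}\ell_t(u)+4\gamma\|u-y\|^2.\tag{12}$$

Since $E\ge0$ and $E'\le\frac\gamma8\|\cdot-y\|^2$, we also have $\tilde f(x^+)\le\phi(x^+)$.

Fix $t$, and put $\alpha=\|u_t-y\|$ and $\beta=\|u-y\|$. Take tangents at $u_t$ and evaluate them at $u$.

- The tangent of $E$ is at most $E(u)\le\gamma\beta^2/8$.
- The tangent of $-E'$ is at most $\|\nabla E'(u_t)\|\,\|u-u_t\|\le\gamma\alpha(\alpha+\beta)/4$.
- The tangent of $\frac\gamma2\|\cdot-y\|^2$ is at most $\gamma\alpha\beta-\gamma\alpha^2/2$.

Therefore $\ell_t(u)$ exceeds the tangent of $\tilde f$ at $u_t$ by at most

$$\gamma\Big(\frac{\beta^2}8+\frac{5\alpha\beta}4-\frac{\alpha^2}4\Big)\le\frac{27}{16}\gamma\beta^2\le2\gamma\beta^2.$$

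With (12), this gives $\tilde f(x^+)\le\ell(u)+6\gamma\|u-y\|^2$ for all $u\in X$. Since $\lambda=12\gamma$, this is (6). ∎

### D. Proof of Lemma 5

Edges between honest agents survive, so trusted agents stay within distance $D$ of $o$ in $G'$. Every other unexposed agent keeps its edge to a trusted parent. All distances are therefore at most $D+1$. Since $(D,2D]$ contains a power of two, $h\le2D$.

Fix a value of $h$ and define

$$\Phi=\sum_{i\in G'}w_i\big(1+\ln Z_h(i)\big)\in\big[0,\ 1+h\ln(d_M+1)\big].$$

Consider a stage after which $h$ is unchanged. Let $p_i$ be the fraction of the walks from $i$ that it destroys, so that $p=\sum_{i\in G'}w_ip_i$. If $i$ survives, its term in $\Phi$ falls by $-w_i\ln(1-p_i)\ge w_ip_i$. If $i$ is deleted, its term falls by at least $w_i$. Thus $\Phi$ falls by at least $p$.

The one stage after which $h$ increases has $p\le1$. Since $d_M\ge2$, the stages with this value of $h$ contribute at most

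$$2+h\ln(d_M+1)\le3h\ln(d_M+1).$$

The values taken by $h$ are distinct powers of two, with sum at most $4D$. ∎

### E. Proof of Theorem 1

Let $S$ be the total length of the stages accepted so far. An accepted step is valid for $\tilde f$, because $\ell$ is an average of tangents of $\tilde f$. Lemma 2 gives $A\ge S^2/(48L)$. Summing (7) and using $\ell\le\tilde f$,

$$\tilde f(x)-\tilde f(u)\le\frac{24L\|u-x_0\|^2}{S^2}\qquad\text{for all }u\in X.\tag{13}$$

By Lemma 4, $N$ never falls below 1. Match each rejected stage of length $N$ with the latest earlier accepted stage of length $N/2$. This matching is injective, because $N$ must double back between two rejections at the same length. Hence there are at most $S$ rejected stages, and their total length is at most $2S$. In particular, $S\to\infty$.

Consider the run until $S\ge\sqrt{24Q}$ first holds. From then on, (13) gives accuracy $\varepsilon$. By induction, $N\le1+S$ between stages, so the final value of $S$ is at most $2\sqrt{24Q}+1$.

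Let $K$ be the number of rejected stages in this run. By Hölder's inequality and Lemmas 4 and 5,

$$K\le\Big(\sum_{\rm rejected}N\Big)^{2/3}\Big(\sum_{\rm rejected}N^{-2}\Big)^{1/3}\le(2S)^{2/3}(8B)^{1/3}.\tag{14}$$

We also have $K\le S$. Moreover $K\le m_a$, because a stage with $p>0$ deletes an edge with an adversarial endpoint.

The numbers of accepted and rejected stages differ by $\log_2$ of the final value of $N$. There are thus at most $2K+\log_2(1+S)$ stages, of total length at most $3S$. A stage of length $N$ takes $O(\Delta+hN)=O(\Delta+DN)$ rounds. Adding the final announcement gives (8). ∎

### F. Proofs of the Corollaries

*Corollary 1.* In part i), $\tilde f$ is the trusted average. In part ii), let $u$ minimize $f_H$ on $X$. Then

$$n_0\big(f_H(x)-f_H(u)\big)\le n\varepsilon+\sum_{i\in V_a}\big(\tilde f_i(u)-\tilde f_i(x)\big)\le n\varepsilon+2n_aMR.$$

For the converse, take $X=[-R,R]$ and honest costs $n_aMx/(2n_0)$. Let the attackers follow the algorithm with cost $-Mx$. This is also an execution without attack, whose unique minimizer is $R$. At that point the gap in $f_H$ is $n_aMR/n_0$. ∎

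*Corollary 2.* i) Whenever the accepted length since the last restart reaches $\sqrt{96\kappa}$, reset the state to $(0,x,x)$ and $N$ to 1. Keep $G'$, $h$ and the records. Since $\tilde f$ is $\mu$-strongly convex, (13) shows that each run halves the gap.

Let $B_j$ be the sum of $p$ in run $j$. By the argument for (14), this run has $O((B_j\kappa)^{1/3})$ rejections. Since $\sum_jB_j\le B$, concavity gives $\sum_{j\le k}B_j^{1/3}\le(k^2B)^{1/3}$. The remaining count is as in Appendix E.

ii) Use the given channel in place of the backbone. Replace rule (d) by the following rule, applied initially and after the deletions of each stage: expose and delete every agent at distance more than $\bar D$ from $o$ in $G'$. No honest agent is exposed, and $h\le2\bar D$. The proofs use Assumption 1 only for these two facts and for the channel. ∎

### G. Proof of Theorem 2

The notation in this appendix is local. Fix integers $W,g,q\ge1$ and $m\ge2$. Put $J=mgq$, $b=200J^6W^2$ and $[b]=\{1,\dots,b\}$. We first force an error of at least $LR^2/(64mJ^2)$ after $JW$ rounds, and then choose the parameters.

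*1) Network.* There are $m$ *legs*, which meet only at $o$. Each leg has trusted agents $(l,t)$ in rows $1\le l\le g$ and columns $1\le t\le2W$. Row $l$ forms the path $o,(l,1),\dots,(l,2W)$. Each agent $(g,t)$ with $t>W$ has $g$ trusted leaves, called *workers*. There are $1+3mgW$ trusted agents in total, so the $gW$ workers of each leg have total weight at least $1/(4m)$.

Deal the indices $1,\dots,J$ cyclically to the legs. Split the $gq$ indices of each leg into $g$ *blocks* of size $q$, one per row. For row $l$ with block $I$, and for each column $t$, add $b^q$ untrusted *relays* labelled by $[b]^I$. Each is adjacent to $(l-1,t)$ and $(l,t)$, where $(0,t)$ means $o$. Let $\Xi_I$ be the set of all relays of block $I$.

An instance is indexed by $s\in[b]^J$. A relay in $\Xi_I$ is normal if its label is the restriction $s|_I$, and adversarial otherwise. The network has at most $6JWb^q$ agents, backbone depth at most $2W+1$, and honest radius at most $2g+1$.

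In $G-\Xi_I$, the workers of the leg containing $I$ are at distance more than $W$ from $o$. Indeed, a path from them to $o$ must pass through column 1, and each edge within the leg changes the column by at most one.

*2) Costs.* Let $d=Jb$, with coordinates $x_{j,\nu}$ for $j\le J$ and $\nu\in[b]$. Put $\xi_j=x_{j,s_j}$ for $j\ge1$, and define the constants $\xi_0=R/\sqrt J$ and $\delta=\xi_0/(4J)$. *Term $j$* is

$$\frac L4\,(\xi_{j-1}-\xi_j-\delta)_+^2 .$$

A worker's cost is the sum of the terms whose indices belong to its leg. All other costs are zero. Since $m\ge2$, the terms of one leg involve disjoint coordinates, so every cost lies in $\mathcal F(L,\infty)$.

The objective vanishes at the point of $X$ with all $\xi_j=\xi_0$ and all other coordinates zero. If $|\xi_J|\le\delta/2$, then $\sum_j(\xi_{j-1}-\xi_j-\delta)_+\ge\xi_0/2$. By the Cauchy–Schwarz inequality, the error is then at least

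$$\frac1{4m}\cdot\frac L4\cdot\frac{\xi_0^2}{4J}=\frac{LR^2}{64mJ^2}.\tag{15}$$

*3) Ideal executions.* Divide the first $JW$ rounds into $J$ epochs of $W$ rounds. Define an *ideal execution* for all $s$ simultaneously, by induction on the round.

- Honest agents follow the algorithm, which we extend arbitrarily to histories on which it is undefined.
- In epoch $e$, query answers omit all terms with $j>e$.
- An adversarial relay in $\Xi_I$ with label $\nu$ sends what it sends in the same round of the ideal execution for $s[I\leftarrow\nu]$. This is $s$ with its entries on $I$ replaced by $\nu$, an instance in which that relay is normal.

*Claim.* Let $s,s'$ differ only at an index $j$, in block $I$. Then the relays in $\Xi_I$ send the same messages in both executions. Let $v\notin\Xi_I$ be at distance $r$ in $G-\Xi_I$ from the workers that hold term $j$. Then, in every round

$$\tau\le\min\{jW,\ (j-1)W+r\},$$

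agent $v$ sends the same messages in both executions and, if honest, makes the same query.

The first assertion holds because $s[I\leftarrow\nu]=s'[I\leftarrow\nu]$. We prove the second by induction on $\tau$, for all such pairs $s,s'$ at once. Note that $v$ has the same status in $s$ and $s'$.

Suppose that $v$ is honest. Its neighbors lie in $\Xi_I$ or at distance at least $r-1$, so its incoming messages before round $\tau$ agree. Up to round $jW$, a query answer can involve $s_j$ only through term $j$ in epoch $j$. That would require $r=0$ and $\tau>(j-1)W$, which is excluded. So $v$ acts identically.

If $v$ is adversarial, it copies its own honest behavior from two instances that again differ only at $j$. The honest case applies to that pair. This proves the claim.

*4) From ideal to real executions.* Draw $s$ uniformly. Consider a query in epoch $e$ by a worker that holds a term $j>e$. By the claim, this query does not depend on $s_j$. It does not depend on $s_{j-1}$ either, because $e\le j-1$ and term $j-1$ belongs to another leg, so that the relevant distance exceeds $W$. Likewise, the root's estimate after round $JW$ does not depend on $s_J$, since each neighbor of the root is a relay of the block of $J$ or is at distance at least $W$.

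A point of $X$ has at most $4R^2/\delta^2=64J^3$ coordinates of magnitude above $\delta/2$. So, except with probability $128J^3/b$, the query satisfies $|\xi_{j-1}|,|\xi_j|\le\delta/2$. In that case term $j$ and its gradient vanish there. Similarly, the root's estimate has $|\xi_J|\le\delta/2$ except with probability $64J^3/b$.

There are at most $(mgW)(gq)(JW)\le J^3W^2$ pairs consisting of a worker's query and one of its terms. The total failure probability is therefore at most $192J^6W^2/b<1$.

Hence, for some $s$, omitting terms changes no answer, and the root's estimate has $|\xi_J|\le\delta/2$. That ideal execution is a real execution under a legitimate attack, and (15) holds after $JW$ rounds.

*5) Parameters.* Whenever $128mJ^2\le Q$, the error (15) is at least $2\varepsilon$. Put

$$W=\Big\lfloor\frac{\Delta-1}2\Big\rfloor,\quad g_0=\Big\lfloor\frac{D-1}2\Big\rfloor,\quad q_0=\Big\lfloor\frac{\ln n}{4\ln(\Delta Q)}\Big\rfloor,\quad Y=\frac{\sqrt Q}{32}.$$

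All four are at least 1. Choose $g=\min\{g_0,\lfloor Y\rfloor\}$ and $q=\min\{q_0,\lfloor Y/g\rfloor\}$. Then $\frac12\min\{g_0q_0,Y\}\le gq\le Y$. Set

$$m=\Big\lfloor\Big(\frac Q{128(gq)^2}\Big)^{1/3}\Big\rfloor\ge2.$$

Then $128mJ^2\le Q$. In particular $J\le\sqrt Q/16$, so $b\le(\Delta Q)^3$ and $d\le(\Delta Q)^4$. The number of agents is at most $(\Delta Q)^{4q}\le n$. Since $J\ge\frac12(Qgq/128)^{1/3}$, the time $JW$ is at least a constant multiple of the second term in (10).

For the first term, use the same construction with no relays, and take $g=1$, $m=2$, $q=\lfloor Y\rfloor$ and $W=\lfloor(D-1)/2\rfloor$. All agents are trusted, and the depth is at most $D\le\Delta$. The argument above applies with every $\Xi_I$ empty, and $128mJ^2=1024q^2\le Q$. This gives $JW=\Omega(D\sqrt Q)$. The better of the two constructions proves (10). ∎
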